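# PopSum: Exact Averaging with Polylogarithmic Memory in Populations that Broadcast Quickly

Claude

*Autonomous unpublished manuscript*

## Abstract

In the population model, anonymous agents with no common clock interact in random pairs. On a general interaction graph, small-memory averaging protocols, and the variants of SGD built on them, are governed by the spectral gap. They can take time polynomial in the number of agents $n$ even when a rumor spreads in logarithmic time.

We show that this slowdown can be avoided. Consider any i.i.d. scheduler of two-way interactions with broadcast time $B^*\le \mathrm{poly}(n)$. We give a protocol, PopSum, whose agents store $O(\log^3 n)$ bits and know only $n$ and $B^*$. With high probability, it computes the exact sum of $O(\log n)$-bit inputs in time $\exp(O(\sqrt{\log n\cdot\log(B^*\log n)}))$. Hence exact averaging with polylogarithmic memory takes $n^{o(1)}$ time *if and only if* broadcast does. On every such graph, for equally active agents and polynomially bounded problem parameters, we obtain SGD with linear speedup and $n^{o(1)}$ communication time per iteration. The agents' data need not be similar.

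## 1 INTRODUCTION

Data-parallel training repeatedly adds up one gradient from each of $n$ nodes. A system that controls its communication can do this along a spanning tree. The population model of Angluin et al. (2006) removes that control: a random scheduler decides who meets whom, and the agents have no names, no clock and little memory. Nadiradze et al. (2019) showed that SGD still achieves linear speedup in this model. In their algorithm, PopSGD, two agents that meet take a gradient step each and average their models. They also consider general interaction graphs, where the guarantee deteriorates with the spectral gap. This raises the question: *on which graphs can such agents aggregate, and therefore optimize, quickly?*

Information must certainly be able to spread quickly. Averaging seems to need much more. Take two cliques of size $n/2$ joined by a perfect matching. A rumor covers this graph in parallel time $O(\log n)$, because it can be copied. Pairwise averaging needs time $\Omega(n)$, because each crossing moves only one agent's share of the total. A spanning tree is equally slow, since any given edge is scheduled once in $\Theta(n)$ time. Copying partial sums is fast but counts some inputs twice, and recording which inputs have been counted takes $n$ bits.

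We show that fast broadcast is nevertheless sufficient. Whenever the broadcast time is $n^{o(1)}$, agents with $O(\log^3 n)$ bits compute exact sums in time $n^{o(1)}$ (Theorem 4.1 and Corollary 4.2). They need to know $n$ and a bound on the broadcast time, but nothing else about the graph, and the running time includes all preprocessing. Interactions must be two-way and i.i.d. Exact majority is a special case. As an application, equally active agents can run accelerated mini-batch SGD with linear speedup, provided the problem parameters are polynomially bounded (Theorem 5.1).

The main idea is to use copying only for *approximate decisions*, while keeping the sum itself exactly conserved. Suppose that the two cliques hold total loads $+1$ and $-1$. Flooding tells every agent its clique's total, approximately. An agent that meets the other clique then hands over a large part of this amount and goes into debt. Once both totals are near zero, averaging inside each clique cancels the debts. Estimation errors remain in the system as load, so repetition removes them.

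A general graph needs a hierarchy of such clusters, and the agents must find it themselves. This is the main difficulty, since an edge may never be scheduled twice and no state can be attached to it.

**Related Work.** Boyd et al. (2006) analyze pairwise averaging in terms of the spectral gap. Even et al. (2021) accelerate it using a common clock, and Nabli and Oyallon (2023) do the same for decentralized optimization. These rates remain polynomial in the inverse gap. For population protocols on graphs, Alistarh et al. (2022) elect a leader in nearly the broadcast time. The bounds for exact majority instead depend on expansion or relaxation time (Alistarh et al., 2021; Rybicki et al., 2025). Those protocols use far fewer states than ours.

Duplicate-insensitive sketches (Cohen, 1997; Nath et al., 2004; Mosk-Aoyama and Shah, 2008) are the closest precursors, and we use them as a subroutine. They travel at the speed of broadcast, but their cost is polynomial in the inverse accuracy. Other ways around the spectral gap need resources that we lack. Censor-Hillel et al. (2012) let nodes choose their partners and send long messages. Network coding carries one coefficient per input (Haeupler and Médard, 2011). Tyurin and Richtárik (2024) obtain nearly optimal SGD over fixed spanning trees.

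Several of our tools are borrowed. The hierarchy combines expander decomposition (Spielman and Teng, 2004; Chang and Saranurak, 2019) with repeated contraction (Alon et al., 1995). We also use Cauchy sketches (Indyk, 2006), the entropy method for random walks (see Benjamini et al., 2015), and iteration on an $\ell_1$ residual (Sherman, 2017).

## 2 PRELIMINARIES

**The Population Model on a Graph.** There are $n$ agents with private coins, identical except for their inputs. At each step, a pair is drawn independently from a fixed distribution, and both agents update their states as a function of both states.

For the analysis, we let the pair $\{u,v\}$ interact at the times of a Poisson process of rate $r_{uv}$, normalized so that $\max_u\sum_v r_{uv}=1$. The agents cannot observe these times. The scheduler is *regular* if every agent has total rate 1. In that case our time equals the usual parallel time up to a factor of two.

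**Broadcast Time.** A *chain* from $u$ to $v$ is a sequence of interactions at increasing times that forms a walk from $u$ to $v$. The scheduler is *$(B,h)$-connected* if, for all $u,v$, with probability at least $1/2$ there is a chain of at most $h$ interactions from $u$ to $v$ within time $B$. The *broadcast time* $B^*$ is the least $B$ for which this holds with $h=n$. Note that $B^*\ge\ln 2$.

**Conventions.** We fix a constant $c\ge1$, assume that $B\le n^c$ and $h\le n$, and take $n$ large. The letter $C$ denotes sufficiently large constants, not all equal.

An auxiliary event holds *w.h.p.* if it fails with probability at most $n^{-C}$. An execution involves polynomially many such events, with an exponent that does not depend on $C$, so a union bound covers them all. Estimates are floating-point numbers of $O(\log n)$ bits, whose rounding errors are included in their stated accuracy. Loads are exact integers.

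## 3 THE POPSUM ALGORITHM

**Algorithm Description.** Each agent holds a *load*, which may be negative. One agent, the *root*, also holds an *account*.

```
1  draw random identifiers; the smallest one is the root
2  P_0 ← the partition into single agents
3  for j = 1, ..., Λ:  P_j ← Coarsen(P_{j-1})
4  load ← 2^p · input;  account ← 0
5  repeat O(log n) times                    % one sweep
6      the root estimates the total load, rounds the estimate,
       and moves this amount from its own load to the account
7      for j = Λ, ..., 1:  Cancel(j)
8  the root announces the integer nearest to account / 2^p
```

**Algorithm 1:** PopSum. The account plus the total load never changes.

We choose $p=O(\log n)$ in Section 4. The other parameters are

$$s=Ch\log^8 n,\qquad K=2e^{\sqrt{\ln n\,\ln s}},\qquad \Lambda=\Big\lceil\frac{(c+2)\ln n}{\ln (K/2)}\Big\rceil,\qquad \delta=s^{-\Lambda-3},\qquad \eta=\delta^2,$$

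and, rounded up to integers,

$$M=CBK^2\eta^{-2}\log^2n,\qquad t_0=C\log^5n,\qquad J=\log_2(1/\eta)+2,$$

$$T=Jt_0,\qquad R=C\delta^{-1}\log n,\qquad I=C(T+R\log n)\log n.$$

Since $\log s=O(\log n)$, we have $K,\,s^\Lambda,\,1/\eta\le\exp(O(\sqrt{\log n\log s}))$ and $T=O(\log^6 n)$.

**Estimating Time.** A fair coin assigns each interaction to the *clock* or to *work*. Every agent has a round number and a counter. In a clock interaction, an agent that is behind adopts the larger round number and resets its counter, and any other participant increments its counter. An agent whose counter reaches $M$ resets it and starts the next round.

A *contact* is a work interaction between two agents in the same round. At a contact, the agents evaluate a function of the records they held when they entered the round, and accumulate sums or minima of the results. Separately, a round is long enough to flood one global minimum. We use this to elect the root and to publish its coins and announcements.

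**Clusters.** A *clustering of cost $f\ge1$* is a partition of the agents into clusters, each with a known leader. It comes with an $f$-round procedure that w.h.p. tells every agent the minimum of values held in its cluster.

Minima give approximate sums (Cohen, 1997). If the members hold numbers $a_v\ge0$ and draw standard exponentials $E_v$, then $\min_v E_v/a_v$ is exponential with rate $\sum_v a_v$. Averaging $O(\eta^{-2}\log n)$ successive minima therefore gives all members the same *estimate* of $\sum_v a_v$, w.h.p. within a factor $1\pm\eta$. For signed numbers, we estimate the positive and negative parts separately.

A cluster can thus act as a single *node*. Every member stores the node's record, and the leader tosses its coins. In a *node round*, each node learns a minimum or an estimated sum over its contacts with other nodes in one round. A minimum costs $f+1$ rounds, and an estimate costs $O(f\eta^{-2}\log n)$ rounds.

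**Forming Groups.** The subroutine Group works on nodes. It is given a set of *open* pairs of distinct nodes, recognizable from their records. Each node $u$ estimates its number $k_u$ of open contacts in one round, and takes the *mass* $m_u=\lceil C(\hat k_u+\log n)\rceil$.

The nodes maintain a partition into *pieces*, initially a single piece. A contact is *usable* if it joins an open pair within one piece. A round with $k_{uv}$ usable contacts between $u$ and $v$ defines the *averaging matrix*

$$A(u,v)=k_{uv}/m_u\quad(v\neq u),\qquad A(u,u)=1-\sum_{v\ne u}A(u,v).$$

In a *probe of length $t$*, each node draws an independent standard Cauchy variable $\xi_u$. Over $t$ node rounds, the nodes compute an approximation $\hat y$ of $y=A_t\cdots A_1\xi$, treating the positive and negative parts of $\xi$ separately. They then draw a public uniform $\theta\in[0,1)$. The *cell* of $u$ is $\lfloor \hat y_u+\theta\rfloor$.

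Group has three stages.

1. *Splitting.* Repeat the following a public, uniformly random number of times in $\{0,\dots,I-1\}$. Publicly draw $j\in\{0,\dots,J-1\}$ with probability proportional to $2^j$, and $i$ uniformly from $\{0,\dots,t_0-1\}$. Run a probe of length $jt_0+i$, and split every piece according to the cells.
2. *Teams.* Each node draws an exponential key of rate $m_u$. The smallest key is flooded within each piece for $CT\log n$ node rounds. A node's *head* is the owner of the smallest key it has seen. Nodes with the same head form a *team*. A team that does not contain its head takes no further part.
3. *Tests.* In each of $C\log n$ trials, the head sends a signal that its team relays for $2T$ node rounds. The nodes then run $R$ probes of length $T$, leaving the pieces unchanged. A node joins its team's *group* if it received at least half of the signals and had the same cell as its head in every probe.

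Piece names and sequences of cells are kept to $O(\log n)$ bits by applying a fresh public pairwise independent hash after every probe. W.h.p. there are no collisions. For the last test, the head floods its hash through its team for $CT\log n$ node rounds.

**Coarsening.** Coarsen starts with all pairs of nodes open and runs Group $C\log n$ times. We call these runs *layers*. After each layer, the pairs that share a group are closed. Let $\Gamma$ be the graph of closed pairs at the end.

The root's node becomes a *center*, and so does every other node, independently with probability $1/K$. Centers have depth 0. For $k=1,\dots,2h$, and for each layer in turn, every group finds its member of depth $k-1$ with the smallest identifier, if there is one. All members that have no depth yet take depth $k$ and become that node's *children of this layer*.

Each resulting tree is a new cluster, led by the leader of its center. A node without a depth remains a cluster by itself, which we regard as a one-node tree.

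**Cancelling.** In Cancel$(j)$, the nodes are the clusters of $P_{j-1}$, and they form one tree for each cluster of $P_j$. Let $S_u$ be the total load in the subtree of $u$, and let $e_u$ be the unit row vector at $u$. For each layer $i$, define

$$\bar z^i=\sum_{u\text{ a child of layer }i}S_u\,\big(e_u-e_{\mathrm{parent}(u)}\big).$$

Working upwards with estimates inside nodes and groups, and treating positive and negative loads separately, each node $u$ obtains an approximation $z^i(u)$ of $\bar z^i(u)$.

The layers are then processed in turn. For layer $i$, the nodes set $z=z^i$ and perform $T$ node rounds with that layer's masses and usable contacts. At a usable contact between $u$ and $v$, the agent in $u$ pays the agent in $v$ the load

$$z(u)/m_u-z(v)/m_v,$$

rounded to an integer on which both agree. Each node then adds to $z(u)$ an estimate of its net receipts before rounding.

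## 4 THE CONVERGENCE OF POPSUM

In this section we prove the main result.

**Theorem 4.1.** *Let the scheduler be $(B,h)$-connected, with $B\le n^c$ and $h\le n$. Let the inputs be integers of absolute value at most $n^c$, and let the agents know $n$, $B$ and $h$. Then PopSum uses $O(\log^3n)$ bits per agent. With probability at least $1-n^{-c}$, every agent outputs the exact sum within time*

$$\mathcal T=B\cdot\exp\Big(O\big(\sqrt{\log n\cdot\log(h\log n)}\big)\Big).$$

**Corollary 4.2.** *If $B^*\le n^c$ is known, the same holds with $\mathcal T=\exp(O(\sqrt{\log n\cdot\log(B^*\log n)}))$. Conversely, any protocol in which all agents output the sum of their input bits with probability at least $3/4$ needs time at least $B^*$, whatever its memory. Hence a family of schedulers admits exact summation in time $n^{o(1)}$ with polylogarithmic memory if and only if $B^*=n^{o(1)}$.*

**Discussion.** For polylogarithmic broadcast time, the bound is $\exp(O(\sqrt{\log n\log\log n}))$, whatever the spectral gap. The theorem also covers slow networks with short chains. If $h=n^{o(1)}$ and $B\le B^*n^{o(1)}$, then PopSum is within a factor $n^{o(1)}$ of the best protocol for that graph, even one with unlimited memory. When chains are necessarily long, as on a cycle, the bound does not improve on gossip.

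**Proof Overview.** We first show that rounds provide independent samples of the interaction graph. Next, we show that groups can both flood and cancel, and that they absorb almost all of the interaction rate. This forces the number of clusters to fall by a factor of about $K$ per level, while the cost of flooding grows by only a factor $s$. Finally, we show that a sweep halves the expected $\ell_1$ norm of the loads. The lemmas and the corollary are proved in Appendix B.

**Step 1: Rounds.** Put $w_{uv}=(1-\eta/3)Mr_{uv}$. The rate $w$ of a set of pairs, or of a pair of nodes, is defined by summation.

**Lemma 4.3.** *W.h.p. each round lasts $\Theta(M)$ time, and all agents are in it simultaneously for time at least $M$. Given the clock interactions, the numbers of contacts of different pairs in different rounds are independent Poisson variables, with means in $[w_{uv},(1+\eta)w_{uv}]$.*

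*Moreover, if a set $F$ of pairs meets every path of at most $h$ positive-rate pairs between two given agents, then $w(F)\ge M/(4B)$.*

**Step 2: The Hierarchy.** The following is the key technical lemma.

**Lemma 4.4.** *Run Group on $N$ nodes whose open pairs have total rate $W$. W.h.p. the groups have the following two properties.*

*(a) All groups can compute a minimum over their members simultaneously, w.h.p., in $O(T\log n)$ node rounds.*

*(b) For any $u,v$ in the same group, the averaging matrices of any $T$ later rounds satisfy $\mathbb E\|(e_u-e_v)A_1\cdots A_T\|_1\le\delta$.*

*Furthermore, the open pairs that do not lie within a group have expected total rate at most $(W+N\log n)/2$.*

**Lemma 4.5.** *Given a clustering of cost $f$ with $N$ clusters, Coarsen takes $f\delta^{-O(1)}$ rounds and w.h.p. returns a clustering of cost at most $sf$. The number $N'$ of new clusters satisfies $\mathbb E[N'-1]\le 2(N-1)/K$.*

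**Step 3: Contraction of the Loads.** For a load vector $x$, define

$$\Phi_j(x)=\sum_{U\in P_j}\Big|\sum_{v\in U}x_v\Big|.$$

In particular, $\Phi_0(x)=\|x\|_1$.

**Lemma 4.6.** *There is a number $\nu\le\mathrm{poly}(n)$, independent of $p$, such that Cancel$(j)$ turns any $x$ into an $x'$ with*

$$\|x'\|_1\le s\|x\|_1+\nu,\qquad \mathbb E\,\Phi_{j-1}(x')\le\Phi_j(x)+3h\delta\|x\|_1+\nu .$$

We can now prove Theorem 4.1. By Lemma 4.5 and Markov's inequality, $P_\Lambda$ has more than one cluster with probability at most $n(2/K)^\Lambda\le n^{-c-1}$. Assume that it has one.

Consider a sweep that starts with $\|x\|_1=X$. After line 6, we have $\Phi_\Lambda\le\eta X+1$ and $\|x\|_1\le3X+1$. By Lemma 4.6, the norm stays below $s^\Lambda(3X+1+\Lambda\nu)$ throughout the sweep. The final loads $x''$ therefore satisfy

$$\mathbb E\|x''\|_1\le\eta X+1+3h\delta\Lambda s^\Lambda(3X+1+\Lambda\nu)+\Lambda\nu\le X/2+\nu',$$

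where $\nu'=2\Lambda\nu+2$. Here we used $\delta s^\Lambda=s^{-3}$.

Initially $X\le2^pn^{c+1}$. After $\lceil\log_2(2^pn^{c+1})\rceil$ sweeps, the expected norm is at most $1+2\nu'$. Choose $p=O(\log n)$ with $2^{p-1}\ge n^{c+1}(1+2\nu')$. With probability at least $1-n^{-c-1}$, the final norm is below $2^{p-1}$. The account plus the total load equals $2^p$ times the required sum, so line 8 is then correct.

Every clustering has cost at most $s^\Lambda$. The protocol therefore takes $s^\Lambda\delta^{-O(1)}$ rounds of length $O(M)$, and its time is $BK^2s^{O(\Lambda)}$, as claimed.

An agent stores $O(\log n)$ bits for each layer of each level. Nested minimum computations need $O(1)$ further values per level. By Markov's inequality, w.h.p. all loads stay polynomially bounded. The memory is thus $O(\Lambda\log^2n)=O(\log^3n)$ bits. ∎

## 5 EXTENSIONS

**Stochastic Optimization.** Let the scheduler be regular, and let the objective be $F=\frac1n\sum_iF_i$ on $\mathbb R^d$. Just before each of its interactions, agent $i$ may draw one unbiased stochastic gradient of $F_i$, with independent noise of variance at most $\sigma^2$. As in PopSGD, agents may store and exchange a constant number of real model vectors.

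Consider a sequential method that reaches its goal with at most $N_0+N_1v$ calls to an unbiased gradient oracle of variance $v$, where $N_0\ge1$. Put

$$b=1+\Big\lfloor \frac{N_1\sigma^2}{nN_0}\Big\rfloor,\qquad \gamma=\sqrt{\frac{nN_0}{dN_1}}.$$

We say that the problem is *polynomially bounded* if $d$, $N_0$ and $b$ are at most $\mathrm{poly}(n)$, and w.h.p. all sampled gradients have coordinates of absolute value at most $\gamma\cdot\mathrm{poly}(n)$.

**Theorem 5.1.** *Let the scheduler be regular and satisfy the assumptions of Theorem 4.1, and let the problem be polynomially bounded. Then, with probability $1-n^{-c}$, the population completes a run of the sequential method in time*

$$O\big(N_0\mathcal T+N_1\sigma^2/n\big).$$

*Each agent stores $O(1)$ model vectors and $O(d\log^3n)$ further bits.*

*Proof.* The root runs the method and floods each query point. Every agent has $\Omega(M)$ interactions per round w.h.p., so it can average $b$ gradients at that point within time $O(b+M)$. It rounds the result without bias to the grid $\gamma\mathbb Z^d$. The agents then run PopSum on all coordinates in parallel, with its constant $c$ large enough for a union bound over coordinates and calls.

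The root obtains an unbiased gradient of $F$ with variance at most

$$\frac{\sigma^2}{nb}+\frac{d\gamma^2}{4n}\le\frac{2N_0}{N_1}.$$

Hence $3N_0$ calls suffice, and each takes time $O(b+\mathcal T)$. ∎

**The Strongly Convex Case.** Let $F$ be $L$-smooth and $\ell$-strongly convex, with $\kappa=L/\ell$ and $F(0)-\min F\le\Delta$. For $\varepsilon\le\Delta/2$, the multi-stage accelerated method of Ghadimi and Lan (2013a) has expected error at most $\varepsilon$ with $N_0=O(\sqrt\kappa\log(\Delta/\varepsilon))$ and $N_1=O(1/(\ell\varepsilon))$. Our time bound becomes

$$O\Big(\mathcal T\sqrt\kappa\,\log\frac\Delta\varepsilon+\frac{\sigma^2}{n\ell\varepsilon}\Big).\tag{5.1}$$

The second term is that of centralized mini-batch SGD, with only a constant-factor loss. If $B^*=n^{o(1)}$, it dominates once it exceeds $n^{o(1)}\sqrt\kappa\log(\Delta/\varepsilon)$. By comparison, the noise term in the PopSGD bound dominates after parallel time of order $n$, on the complete graph.

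**The Non-Convex Case.** For $L$-smooth $F$ and $\varepsilon^2\le L\Delta$, SGD achieves $\mathbb E\|\nabla F\|^2\le\varepsilon^2$ with $N_0=O(L\Delta/\varepsilon^2)$ and $N_1=O(L\Delta/\varepsilon^4)$ (Ghadimi and Lan, 2013b). We obtain time

$$O\Big(\frac{\mathcal TL\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{n\varepsilon^4}\Big).$$

**A Lower Bound.** A protocol is *zero-respecting* if an agent's queries and outputs use only coordinates that are non-zero in some gradient that it computed, or that could have reached it along a chain. The standard argument of Scaman et al. (2017) adapts to give the following.

**Proposition 5.2.** *Let $\kappa$ exceed a large constant, and let $\varepsilon\le\Delta/\kappa^2$. For every scheduler there is a noiseless instance, with different functions $F_i$, on which every zero-respecting protocol needs time $\Omega(B^*\sqrt\kappa\log(\Delta/\varepsilon))$ with probability at least $1/2$ to reach error $\varepsilon$.*

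Thus, among such protocols, the first term of (5.1) is optimal up to $n^{o(1)}$ whenever $h=n^{o(1)}$ and $B\le B^*n^{o(1)}$.

## 6 DISCUSSION AND FUTURE WORK

With two-way i.i.d. interactions, broadcast time alone decides whether agents with polylogarithmic memory can average exactly in subpolynomial time. The result is asymptotic: the overheads are large, and we do not propose PopSum as a practical replacement for PopSGD.

The main open question is whether time $\mathrm{poly}(B^*,\log n)$ is possible. It would also be interesting to reduce the memory to $O(\log\log n)$ bits for majority, and to remove the need to know a bound on $B^*$.

## REFERENCES

- D. Alistarh, R. Gelashvili, J. Rybicki. Fast graphical population protocols. OPODIS, 2021.
- D. Alistarh, J. Rybicki, S. Voitovych. Near-optimal leader election in population protocols on graphs. PODC, 2022.
- N. Alon, R. Karp, D. Peleg, D. West. A graph-theoretic game and its application to the k-server problem. SIAM J. Comput., 1995.
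- D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. Distributed Computing, 2006.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab., 2015.
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. IEEE Trans. Inf. Theory, 2006.
- K. Censor-Hillel, B. Haeupler, J. Kelner, P. Maymounkov. Global computation in a poorly connected world. STOC, 2012.
- Y.-J. Chang, T. Saranurak. Improved distributed expander decomposition and nearly optimal triangle enumeration. PODC, 2019.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
- S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim., 2013a.
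- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013b.
- B. Haeupler, M. Médard. One packet suffices. arXiv:1102.3204, 2011.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
- D. Mosk-Aoyama, D. Shah. Fast distributed algorithms for computing separable functions. IEEE Trans. Inf. Theory, 2008.
- A. Nabli, E. Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. ICML, 2023.
- G. Nadiradze et al. PopSGD: Decentralized stochastic gradient descent in the population model. 2019.
- S. Nath, P. Gibbons, S. Seshan, Z. Anderson. Synopsis diffusion for robust aggregation in sensor networks. SenSys, 2004.
- J. Rybicki, J. Solnerzik, O. Stietel, R. Vacus. Space-efficient population protocols for exact majority on general graphs. Preprint, 2025.
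- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- J. Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA, 2017.
- D. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC, 2004.
- A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

## A SUMMARY AND COMPARISON OF RESULTS

| Method | Memory per agent | Time bound |
|---|---|---|
| Pairwise averaging | one number | $\tilde O(n)$ |
| Accelerated gossip (common clock) | two numbers | $\tilde O(\sqrt n)$ |
| Fixed spanning tree | $O(1)$ numbers | $\Omega(n)$ |
| Repeated sketches | $O(\log n)$ bits | $\mathrm{poly}(n)$ |
| Flooding all inputs | $\tilde O(n)$ bits | $O(\log n)$ |
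| PopSum | $O(\log^3n)$ bits | $n^{o(1)}$ |

Table 1: General-purpose methods for exact summation, evaluated on two cliques joined by a perfect matching.

## B COMPLETE CORRECTNESS ARGUMENT

In the analysis, we replace a failed minimum or estimate by a correct one. We also replace a round in which some node $u$ has more than $m_u/2$ open contacts by an empty round. The modified execution agrees with the real one w.h.p., and the lemmas refer to it. We omit terms of order $n^{-C}$ from expectations.

### B.1 Proof of Lemma 4.3

Clock and work interactions are independent Poisson processes of rates $r_{uv}/2$. With either kind alone, one agent reaches another within time $2B$ with probability at least $1/2$. By independence of disjoint intervals, it reaches everyone within time $\beta=O(B\log n)$ w.h.p.

Let $t_i$ be the first time at which some agent is in round $i$. Everyone has reached that round by $t_i+\beta$. The first agent to leave it needs $M$ clock interactions after $t_i$. These arrive at rate at most $1/2$, with equality for the busiest agent.

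Both $\beta$ and $\sqrt{M\log n}$ are $o(\eta M)$. Poisson concentration therefore gives $t_{i+1}-t_i=2M(1\pm\eta/6)$ w.h.p. Any set of agents thus shares round $i$ for an interval of length $2M(1\pm\eta/3)$. These intervals are determined by the clock interactions, which proves the first part.

For the second part, suppose that $w(F)<M/(4B)$. Then $\sum_{\{u,v\}\in F}r_{uv}<1/(2B)$. With probability at least $e^{-1/2}>1/2$, no pair of $F$ interacts by time $B$. With positive probability, then, a chain of at most $h$ interactions joins the two agents and avoids $F$. This is a contradiction. ∎

### B.2 Proof of Lemma 4.4

**Masses.** By Poisson concentration, w.h.p. both the open rate of $u$ and its number of open contacts in each round are at most $m_u/2$. Also, for a constant $C_1$,

$$m:=\sum_um_u\le C_1(W+N\log n)\le\mathrm{poly}(n).$$

Each averaging matrix is stochastic, has $A(u,u)\ge1/2$, and satisfies $m_uA(u,v)=m_vA(v,u)$. It therefore preserves the distribution $\pi_S$ proportional to mass on each piece $S$. We write $\pi_u$ for $\pi_S$ when $u\in S$.

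**Ideal Rounds.** Call rounds *ideal* if their contact counts have means exactly $w_{uv}$. Ideal rounds are i.i.d., so reversing their order does not change their law.

An actual round is an ideal round plus independent contacts of mean at most $\eta w_{uv}$. The extra contacts change any row of $A$ by at most $\eta$ in expected $\ell_1$ norm. By telescoping, they change any row of a product of at most $T$ matrices by at most $T\eta$. Similarly, they change the probability of a chain over $2T$ node rounds by at most $2T\eta$, because each contact of a given chain is extra with probability at most $\eta$.

For ideal rounds and a fixed partition, let $\rho^t_u$ be row $u$ of $A_t\cdots A_1$. Define

$$d_t(u,v)=\mathbb E\|\rho_u^t-\rho_v^t\|_1,\qquad D_t=\sum_u\frac{m_u}m\,\mathbb E\|\rho^t_u-\pi_u\|_1 .$$

By convexity, $D_t$ is non-increasing in $t$. Also $D_0\le2$.

**Probes.** Given the contacts, $y_u-y_v$ is distributed as $aZ$. Here $Z$ is standard Cauchy, and $a\le2$ is the $\ell_1$ distance between the two rows. Since $\Pr[|Z|\ge1]=1/2$ and $\Pr[|Z|>x]\le1/x$,

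$$a/4\le\mathbb E\min(1,a|Z|)\le a\big(1+\ln(1/\eta)\big)+\eta .$$

Each node round computes the positive and negative parts within a factor $1\pm\eta$. Hence $|\hat y_u-y_u|\le2T\eta\,(A_t\cdots A_1|\xi|)_u$. W.h.p. all $|\xi_v|$ are at most $n^C$, and on that event the expected error is $O(T\eta\log n)$.

The random shift gives $u$ and $v$ different cells with probability $\min(1,|\hat y_u-\hat y_v|)$. Consequently, for some $\eta'=O(T\eta\log n)$,

$$\tfrac14d_t(u,v)-\eta'\le\Pr[\text{different cells}]\le O(\log n)\,d_t(u,v)+\eta'.\tag{B.1}$$

Our parameters give $I\eta'\log n=o(1)$ and $\eta'=o(\delta)$.

**Smoothing.** For a function $g$ on nodes, put $V(g)=\sum w_{uv}|g(u)-g(v)|$, where the sum is over open pairs within pieces. Let $\zeta=\sqrt{(\ln m)/t_0}$. We claim that, for $i$ uniform in $\{0,\dots,t_0-1\}$,

$$\mathbb E\,V(A_i\cdots A_1g)\le\zeta\sum_um_u|g(u)|.\tag{B.2}$$

By the triangle inequality, it suffices to consider $g\ge0$ with $\sum_um_ug(u)=1$. For such a function, $H(g)=\sum_um_ug(u)\ln g(u)$ lies in $[-\ln m,0]$.

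Let $g'=Ag$. The two distributions $m_uA(u,v)g(v)$ and $m_uA(u,v)g'(u)$ on ordered pairs have relative entropy $H(g)-H(g')$. Therefore

$$2\sum_{\{u,v\}}k_{uv}|g(u)-g(v)|\le\sum_{u,v}m_uA(u,v)|g(v)-g'(u)|\le\sqrt{2\big(H(g)-H(g')\big)}.$$

The first step uses the triangle inequality through $g'(u)$, together with $1-A(u,u)\le A(u,u)$. The second step is Pinsker's inequality.

Apply this to $A_i\cdots A_1g$ and the independent matrix $A_{i+1}$, for which $\mathbb Ek_{uv}=w_{uv}$. The decreases of $H$ over $t_0$ rounds total at most $\ln m$. Averaging over $i$ and using Jensen's inequality proves (B.2).

**Splitting.** Fix the current partition. Let $t=jt_0+i$ be the random probe length, and put $\bar D=\mathbb E_tD_t\ge D_T$. Apply (B.2) to each column of the matrix with rows $\rho_u^{jt_0}-\pi_u$, and add up. This gives

$$\mathbb E_t\sum w_{uv}\,d_t(u,v)\le\zeta m\,\mathbb E_jD_{jt_0}\le\zeta m\,(2\bar D+\eta),\tag{B.3}$$

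where the sum is again over open pairs within pieces. The last step follows from $D_{(j+1)t_0}\le D_{jt_0+i}$ and

$$\sum_{j<J}2^jD_{jt_0}\le2+2\sum_{j<J}2^jD_{(j+1)t_0}.$$

Now consider the entropy of the partition under the weights $m_u/m$. It lies in $[0,\ln n]$. A split into proportions $q_k$ has entropy at least $1-\sum_kq_k^2$, which is the probability of separating two independent samples from the piece. Moreover, $\mathbb E_{v\sim\pi_u}\rho_v^t=\pi_u$, so

$$\mathbb E_{v\sim\pi_u}\,d_t(u,v)\ge\mathbb E\|\rho_u^t-\pi_u\|_1.$$

By (B.1), an iteration raises the entropy by at least $\bar D/4-\eta'$ in expectation. Over $I$ iterations, the expected values of $\bar D$ therefore total at most $5\ln n$. This has two consequences.

First, the randomly stopped partition satisfies

$$\mathbb E D_T\le 5\ln n/I.\tag{B.4}$$

Second, by (B.1) and (B.3), the open pairs that end up in different pieces have expected total rate at most

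$$m\cdot\big(O(\zeta\log^2n)+o(1)\big)\le m/(4C_1),\tag{B.5}$$

provided the constant in $t_0$ is large enough.

**Properties (a) and (b).** By Chernoff's bound, w.h.p. every node that passes the first test is reached from its head, within its team and in $2T$ ideal rounds, with probability at least $1/4$. By reversal, it reaches its head with the same probability. In $O(T\log n)$ node rounds, the minimum over the members therefore travels to the head and back to every member w.h.p. The other nodes of the team only relay. Teams are disjoint, so this proves (a).

If $d_T(u,v)>\delta/2$, then by (B.1) each probe of the second test separates $u$ and $v$ with probability at least $\delta/10$. W.h.p. one of the $R$ probes does so. Hence any two members of a group satisfy $d_T(u,v)\le\delta/2$. Reversing the order of the rounds and passing to actual rounds adds at most $2T\eta\le\delta/2$. This proves (b).

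**Most Nodes Pass the Tests.** Fix a final piece $S$, and put

$$a(u)=\mathbb E\|\rho^T_u-\pi_S\|_1,\qquad D_S=\mathbb E_{u\sim\pi_S}\,a(u),\qquad G_0=\{u\in S:a(u)\le1/8\}.$$

Define $\tilde\rho_u$ like $\rho_u^T$, but with all matrix entries outside $G_0\times G_0$ set to zero. Let

$$G_1=\{u\in G_0:\mathbb E\|\tilde\rho_u-\pi_S\|_1\le1/8\}.$$

Markov's inequality gives $\pi_S(S\setminus G_0)\le8D_S$. A walk of $T$ steps started from $\pi_S$ therefore visits $S\setminus G_0$ with probability at most $8(T+1)D_S$. This bounds the average of $\|\rho_u^T-\tilde\rho_u\|_1$ over $u\sim\pi_S$. A second application of Markov's inequality gives $\pi_S(S\setminus G_1)=O(TD_S)$.

Take $u,v\in G_0$, and consider row $v$ of $A_1\cdots A_T$ and row $u$ of $A_{2T}\cdots A_{T+1}$. With probability at least $3/4$, their distances from $\pi_S$ total less than 1. Their supports then intersect, which gives a chain from $v$ to $u$ in $2T$ rounds. For $u,v\in G_1$, the same argument with the restricted matrices gives a chain inside $G_0$.

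The owner $u^*$ of the smallest key in $S$ has law $\pi_S$. If $u^*\in G_1$, then w.h.p. its team contains $G_0$, and every node of $G_1$ passes the first test and receives the head's hash. By (B.1), a node $u$ differs from $u^*$ in the second test with probability at most

$$R\big(O(\log n)(a(u)+a(u^*))+\eta'\big).$$

Average over $u$, over $u^*$ and over the pieces, and apply (B.4). The nodes outside the group of their piece's $u^*$ have expected total mass at most

$$m\cdot O\Big(\frac{(T+R\log n)\log n}{I}+R\eta'\Big)\le \frac m{4C_1}.$$

An open pair that does not lie within a group either crosses two pieces or contains such a node. The open rate of a node is at most its mass. Together with (B.5), this bounds the expected rate of these pairs by $m/(2C_1)\le(W+N\log n)/2$. ∎

### B.3 Proof of Lemma 4.5

All nodes that become children through the same group at the same depth have the same parent. Hence one group minimum per layer passes values up or down by one depth, in all trees at once. By Lemma 4.4(a), a minimum over each new cluster takes

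$$O(h\cdot\log n\cdot T\log n)\,(f+1)\le sf$$

rounds. The bound on the duration of Coarsen follows from $h,T,R,I,1/\eta\le\delta^{-O(1)}$.

It remains to count the clusters. The case $N=1$ is trivial, so let $N\ge2$. The initial open rate is polynomial in $n$. By Lemma 4.4, the open rate $W$ after the last layer satisfies $\mathbb EW\le2N\log n$.

Let $K'=CK\log n$. W.h.p. every ball of radius $2h$ in $\Gamma$ with at least $K'$ nodes contains a center. Consider a node $u$ that receives no depth. Its ball of radius $2h$ contains no center. This ball therefore has fewer than $K'$ nodes, and it does not contain the root's node.

Every path of at most $h$ positive-rate pairs from an agent of $u$ to the root must thus cross an open pair. The first such pair has an endpoint within distance $h$ of $u$ in $\Gamma$. By Lemma 4.3, the open pairs touching the ball of radius $h$ around $u$ have total rate at least $M/(4B)$.

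If $v$ lies in this ball, then the ball of radius $h$ around $v$ is contained in the ball of radius $2h$ around $u$. Hence $v$ lies within distance $h$ of fewer than $K'$ nodes. By double counting, at most $8BK'W/M$ nodes receive no depth. By the choice of $M$, their expected number is at most $N/(2K)\le(N-1)/K$.

The expected number of centers other than the root's node is $(N-1)/K$. Adding the two bounds completes the proof. ∎

### B.4 Proof of Lemma 4.6

Rounding a payment changes the final loads by at most 2 in $\ell_1$ norm. We take $\nu$ to be twice a polynomial bound on the number of contacts, and ignore rounding from now on.

Put $X=\|x\|_1$, and let $\bar x$ be the vector of node totals. Subtree sums telescope, so

$$\bar x=\sum_i\bar z^i+\sum_{u\text{ the top of a tree}}S_ue_u.\tag{B.6}$$

The last sum has $\ell_1$ norm $\Phi_j(x)$. Trees have depth at most $2h$, so $\sum_{u\text{ a child}}|S_u|\le2hX$.

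Each positive or negative subtree sum passes through $O(h)$ estimates, and so has relative error $O(h\eta)$. Consequently,

$$\sum_i\|z^i-\bar z^i\|_1=O(h^2\eta)X,\qquad \sum_i\|z^i\|_1\le5hX.$$

Fix a layer $i$, and let $z_t$ be the value of $z$ after $t$ node rounds, with $z_0=z^i$. Round $t$ changes the node totals by exactly $z_{t-1}A_t-z_{t-1}$. Node $u$ has at most $m_u/2$ usable contacts, so the payments total at most $\|z_{t-1}\|_1/2$ in absolute value. It follows that

$$z_t=z_{t-1}A_t+\epsilon_t,\qquad\|\epsilon_t\|_1\le\eta\|z_{t-1}\|_1,\qquad \|z_t\|_1\le2\|z^i\|_1 .$$

The layer therefore increases the norm of the loads by at most $2T\|z^i\|_1$. Summing over the layers gives $\|x'\|_1\le(1+10hT)X\le sX$.

The total change that the layer makes to the node totals is $z_T-z_0-\sum_t\epsilon_t$. This equals $z^iA_1\cdots A_T-z^i$, up to an error of norm at most $4T\eta\|z^i\|_1$. A child and its parent share a group, and the matrices are independent of $x$. Lemma 4.4(b) therefore gives

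$$\mathbb E\|\bar z^iA_1\cdots A_T\|_1\le\delta\sum_{u\text{ a child of layer }i}|S_u| .$$

Adding the changes of all layers to (B.6), we obtain

$$\mathbb E\,\Phi_{j-1}(x')\le\Phi_j(x)+2h\delta X+O(h^2\eta+hT\eta)X\le\Phi_j(x)+3h\delta X.\qquad∎$$

### B.5 Proof of Corollary 4.2

Within time $2B^*$, a chain from $u$ to $v$ exists with probability at least $3/4$. The expected number of chains of $k$ interactions that leave $u$ in this time is at most $(2B^*)^k/k!$. For $k=\lceil11B^*\rceil$, this is at most $2^{-k}\le1/4$. The scheduler is therefore $(2B^*,\min(k,n))$-connected, and Theorem 4.1 applies. The factor $2B^*$ is absorbed in the exponential because $\log B^*=O(\log n)$.

Conversely, at any time before $B^*$, there are agents $u,v$ such that with probability greater than $1/2$ no chain leads from $u$ to $v$. On that event, flipping the input of $u$ does not change the output of $v$. The protocol thus errs with probability greater than $1/4$ on one of the two inputs. ∎

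### B.6 Proof of Proposition 5.2

Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, fix the constant $x_0=\sqrt{8\Delta/L}$, and define

$$F(x)=\frac{L-\ell}8\Big[\sum_{i=1}^d(x_{i-1}-x_i)^2+(1-q)x_d^2\Big]+\frac\ell2\sum_{i=1}^dx_i^2 .$$

This function is $L$-smooth and $\ell$-strongly convex. Its minimizer is $x_i=x_0q^i$, and $F(0)-\min F\le\Delta$. Every point with $x_d=0$ has error at least $4\Delta q^{2d}/\kappa$. This exceeds $\varepsilon$ for

$$d=\Big\lfloor\frac{\ln(\Delta/(\kappa\varepsilon))}{2\ln(1/q)}\Big\rfloor=\Omega\big(\sqrt\kappa\log(\Delta/\varepsilon)\big).$$

Choose agents $u,v$ that attain $B^*$. Give the terms $(x_{i-1}-x_i)^2$, with their coefficient multiplied by $n$, to $u$ for odd $i$ and to $v$ for even $i$. Give the separable terms to everyone.

Only the owner of the $i$-th term can obtain a non-zero $i$-th coordinate from a query supported on the first $i-1$ coordinates. For $i\ge2$, that query must have $x_{i-1}\neq0$. Hence a chain from $u$ to $v$ must occur between the first appearances of coordinates $2i-2$ and $2i$.

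By the strong Markov property, the time at which coordinate $d$ appears dominates a sum of $\lfloor d/2\rfloor$ independent passage times from $u$ to $v$. Each is at least $B^*$ with probability at least $1/2$. With probability at least $1/2$, their sum is at least $\lfloor d/2\rfloor B^*/2$. ∎
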